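\documentclass[10pt]{amsart}

\usepackage{amssymb, amsmath}
\usepackage[colorlinks,linkcolor={blue},citecolor={blue},urlcolor={red}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\He}{\operatorname{He}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\begin{document}

\title[Limits of single Wiener chaoses]{Every even Gaussian functional is a limit
in probability of single Wiener chaoses}
\author{Claude}
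\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that a measurable function of an infinite standard Gaussian
sequence is a limit in probability of elements of single Wiener
chaoses if and only if it is even or odd. Here the orders may grow and
no moment normalization is imposed. In particular, every law on the
line is a weak limit of homogeneous chaoses. For every even $d$ we
also construct an element $F$ of the $d$-th chaos with
$\P(F\geq 0)\leq C(\log d)^{-c}$. Thus the probability lower bounds for
second order chaos have no analogue which is uniform in the order. As
applications we treat multilinear forms in i.i.d.\ centered random
variables of variance one, and we show that the Donnelly--Fefferman
quasi-symmetry constants of the round spheres and the standard flat
tori tend to zero as the dimension grows.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we determine the limits in probability of homogeneous
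Gaussian chaoses of unrestricted order, and we obtain upper bounds for
the least probability with which such a chaos is nonnegative. Let
$\g=(\g_i)_{i\geq 1}$ be a sequence of independent standard Gaussian
random variables and let $\He_k$ be the monic Hermite polynomials. The
Wiener chaos $\cH_d$ is the closed real linear span in $L^2$ of the
products $\prod_i \He_{\alpha_i}(\g_i)$ with $\sum_i\alpha_i=d$. For
non-zero $F\in \cH_2$ and non-zero $F\in\cH_d$, $d\geq1$, the moment
method gives respectively
\begin{equation}\label{eq:known}
\P(F>0)\geq \frac{2\sqrt3-3}{15}>\frac{3}{100}
\qquad\text{and}\qquad \P(F>0)\geq \frac{e^{-d}}{4}.
\end{equation}
For the first estimate see He, Luo, Nie and Zhang \cite{HLNZ} and
Veraar \cite[Proposition 2.3 and Section 3]{Ve}. The second one follows
from \cite[Corollary 2.2]{Ve} and the inequality
$\|F\|_2\leq e^{d/2}\|F\|_1$, which is proved for Rademacher chaos in
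\cite{IT} and passes to $\cH_d$ by the central limit theorem. One may
ask whether the dependence on $d$ is only a defect of the method. The
usual examples suggest that it is: $\He_d(\g_1)$ is positive with
probability tending to $\frac12$, and the sign of a product of
independent chaoses is at least as balanced as the signs of its
factors.

We will show that no bound is uniform in $d$. In fact, there are
$F_d\in\cH_d$ such that
\[F_d\longrightarrow 1 \quad\text{in probability as $d\to\infty$, $d$ even},\]
although $\E F_d=0$ for all $d$. More generally, the closure of
$\bigcup_d\cH_d$ for convergence in probability consists of all even
and all odd measurable functions of $\g$ (Theorem \ref{thm:dense}). We
also prove that for even $d$
\[\inf_{F\in\cH_d}\P(F\geq 0)\leq C(\log d)^{-c}\]
with absolute constants $c,C>0$ (Theorem \ref{thm:rate}). We are not
aware of an earlier proof that this infimum tends to zero. The proofs
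rest on the observation that chaoses of very different orders can be
close to each other in $L^p$ if $p<1$. This allows us to simulate an
arbitrary gambling strategy inside one chaos.

The theorems are stated in Section \ref{sec:main}, where they are
deduced from the simulation result. The latter is proved in Section
\ref{sec:construction}. The last section contains applications to
multilinear forms in independent random variables and to the sign of
Laplace eigenfunctions on spheres and tori of large dimension.

\section{Density and probability upper bounds}\label{sec:main}

A real random variable $X=X(\g)$ is called \emph{even} if
$X(-\g)=X(\g)$ almost surely, and \emph{odd} if $X(-\g)=-X(\g)$ almost
surely. The elements of $\cH_d$ have the parity of $d$. Our main result
says that this is the only restriction on their limits. By a
polynomial we always mean a real polynomial in finitely many
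variables.

\begin{theorem}\label{thm:dense}
Let $X$ be a real-valued measurable function of $\g$. If $X$ is even,
then there are polynomials $F_d\in\cH_d$, $d=2,4,6,\ldots$, which
converge to $X$ in probability. If $X$ is odd, the same holds with
$d=1,3,5,\ldots$. Consequently, $X$ is a limit in probability of
elements of $\bigcup_{d\geq1}\cH_d$ if and only if it is even or odd.
\end{theorem}

No integrability of $X$ is assumed. By splitting into an even and an
odd part we see that every $X$ is a limit in probability of sums
$F_d+F_{d+1}$ of two consecutive chaoses, and an almost sure limit
along a subsequence.

For a fixed order the situation is rigid. Schreiber \cite{Sc} proved
that $\cH_d$ is closed for convergence in probability. By a result of
Nourdin and Poly \cite{NP}, a non-zero limit in law of elements of
$\cH_d$ has a density, and these limits have recently been described by
Assaad \cite{As}. There are also restrictions which hold in all orders,
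such as Galatan's inequality $\E|F|\leq\sqrt{2/\pi}\,\|F\|_2$ from
\cite{Ga}. Theorem \ref{thm:dense} shows that restrictions of this kind
are lost if one disregards an event of arbitrarily small probability.

Taking $X=-1$ we find that $\P(F\geq0)$ can be arbitrarily small. The
next result is a quantitative version of this. It concerns even orders,
since a chaos of odd order has a symmetric law.

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that for every even $d\geq2$
there is a polynomial $F\in\cH_d$ with
\[\P(F\geq 0)\leq C(\log d)^{-c}.\]
\end{theorem}

It will be convenient to let different Gaussian variables count
differently towards the order. Let $x_1,\ldots,x_n$ be independent
standard Gaussian random variables, to which positive integer
\emph{weights} $w_1,\ldots,w_n$ are assigned, and put
$|\alpha|_w=\sum_i w_i\alpha_i$. A \emph{weighted chaos of order $d$} is
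a linear combination of the products $\prod_i\He_{\alpha_i}(x_i)$ with
$|\alpha|_w=d$. If all weights are multiplied by $k$, then so is the
order. A product of weighted chaoses in disjoint sets of variables is a
weighted chaos, and the orders add. By a \emph{multilinear form of
degree $d$} in a sequence $(\xi_i)_{i\geq1}$ we mean a finite sum
\[\sum_{i_1<\cdots<i_d}a_{i_1\ldots i_d}\,\xi_{i_1}\cdots\xi_{i_d}\]
with real coefficients. If $\xi_i=\g_i$, such a form belongs to
$\cH_d$. We write $e_r$ for the $r$-th elementary symmetric polynomial.

The following lemma is known (cf.\ \cite{RV} and
\cite[Theorem 2.4]{As}). We include the short argument.

\begin{lemma}\label{lem:clt}
Let $(\xi_i)_{i\geq1}$ be i.i.d.\ with mean zero and variance one.
Every weighted chaos of order $d\geq1$ is a limit in law of multilinear
forms of degree $d$ in $(\xi_i)_{i\geq1}$.
\end{lemma}
\begin{proof}
Let $\eta_1,\eta_2,\ldots$ be i.i.d.\ with mean zero and variance one,
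and let $z=N^{-1/2}(\eta_1,\ldots,\eta_N)$. As $N\to\infty$, we have
$\sum_j z_j\to\g_1$ in law, while $\sum_j z_j^2\to1$ and
$\max_j|z_j|\to0$ in probability. Hence $\sum_j z_j^r\to0$ in
probability for $r\geq3$. From the identities of formal power series
\[\sum_{r\geq0}e_r(z)t^r=\exp\Big(\sum_{r\geq1}\frac{(-1)^{r-1}t^r}{r}
\sum_j z_j^r\Big),\qquad
\sum_{r\geq0}\frac{\He_r(s)}{r!}t^r=e^{st-t^2/2},\]
it follows that $(r!\,e_r(z))_{r\leq d}\to(\He_r(\g_1))_{r\leq d}$ in
law. For each variable $x_i$ of the weighted chaos, form such a vector
$z^i$ in which every $\eta_j$ is a product of $w_i$ of the $\xi$'s, no
$\xi$ being used twice. Now replace each $\He_r(x_i)$ by
$r!\,e_r(z^i)$, which is a multilinear form of degree $rw_i$.
\end{proof}

A random variable $\theta$ is called \emph{standard $p$-stable} if
$\E e^{it\theta}=e^{-|t|^p}$. For $0<p\leq 1$ it has a bounded density,
and there is a $\kappa_p\geq1$ such that
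\begin{equation}\label{eq:tail}
\P(|\theta|>t)\leq\kappa_p t^{-p},\qquad t>0.
\end{equation}
The sum $T$ below is the gain of a gambler who stakes $\phi_j$ on the
outcome $\theta_j$ of the $j$-th round. It is in general far from
homogeneous, and yet it can be imitated by a single chaos.

\begin{proposition}\label{prop:sim}
Let $p\in(0,1)$, $q\in\{2,3\}$, $\delta\in(0,\frac12]$, let $m,K\geq1$
be integers, and let $I\subset\R$ be an open interval. For
$1\leq j\leq m$ let $\phi_j$ be a polynomial of degree at most $K$ in
$j-1$ variables. Let $\theta_1,\ldots,\theta_m$ be independent standard
$p$-stable random variables and put
\[T=\sum_{j=1}^m\theta_j\,\phi_j(\theta_1,\ldots,\theta_{j-1}),\qquad
\Phi=\sum_{j=1}^m|\phi_j(\theta_1,\ldots,\theta_{j-1})|.\]
Then there are a power $D$ of $q$ and a weighted chaos $F$ of order
$2D$ such that
\begin{equation}\label{eq:sim}
\P(F\in I)\geq\P\big([T-\delta\Phi,T+\delta\Phi]\subset I\big)-2m\delta
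\end{equation}
and
\begin{equation}\label{eq:order}
\log D\leq C_p^{\,m}\log(2K/\delta),
\end{equation}
where $C_p$ depends only on $p$.
\end{proposition}

The freedom in the choice of $q$ serves to reach all large even orders.
Suppose that $F'$ and $F''$ are weighted chaoses in disjoint sets of
variables, of orders $2D'$ and $2D''$, where $D'$ is a power of $2$ and
$D''$ is a power of $3$. Every even $d>2D'D''$ can be written as
$2sD'+2tD''$ with integers $s,t\geq1$. After multiplying the weights in
$F'$ by $s$ and those in $F''$ by $t$, we see that
\begin{equation}\label{eq:allorders}
F'F''\ \text{is a weighted chaos of order $d$}.
\end{equation}

Given Proposition \ref{prop:sim}, it remains to choose strategies. For
Theorem \ref{thm:dense} the gambler plays until the gain is close to a
prescribed target. This idea is familiar from Dudley's representation
of Wiener functionals as It\^o integrals \cite{Du}. For Theorem
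\ref{thm:rate} we use a version of the doubling strategy.

\begin{proof}[Proof of Theorem \ref{thm:dense}]
\emph{Step 1.} Let $\e\in(0,1)$. We claim that there are $p\in(0,1)$,
$m\geq1$ and polynomials $\phi_1,\ldots,\phi_m$ for which
\begin{equation}\label{eq:target}
\P(|T-1|<\e)>1-\e.
\end{equation}
First let the $\theta_j$ be independent and standard $1$-stable, that
is, Cauchy. For $a\in(0,1)$ put
\[V_j=\prod_{i\leq j}(1-a\theta_i),\qquad \zeta=\log|1-a\theta_1|,
\qquad m=\lfloor a^{-2}\rfloor.\]
By the Poisson formula for the half-plane,
$\E\zeta=\log|1-ia|\in[0,a^2/2]$. For $r=2,3$, monotone convergence
gives
\[\frac{\E|\zeta|^r}{a}=\frac1\pi\int_\R\frac{\big|\log|1-s|\big|^r}{a^2+s^2}\,ds
\longrightarrow b_r\in(0,\infty)\qquad\text{as } a\downarrow0.\]
Therefore
\[0\leq m\E\zeta\leq\tfrac12,\qquad
v^2:=m\operatorname{Var}\zeta\sim b_2/a,\qquad
v^{-3}m\,\E|\zeta-\E\zeta|^3=O(\sqrt a).\]
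Thus Lyapunov's condition holds, and the invariance principle for
triangular arrays \cite{Pr} applies to the random walks $\log|V_j|$. It
shows that $v^{-1}\min_{0\leq j\leq m}\log|V_j|$ converges in law to the
minimum of a Brownian motion on $[0,1]$, which is almost surely
negative. Since $v\to\infty$, we can fix $a$ such that
\begin{equation}\label{eq:hit}
\P\Big(\min_{j\leq m}|V_j|<\e\Big)>1-\e.
\end{equation}
The event in \eqref{eq:hit} is given by an open subset of $\R^m$, and
the standard $p$-stable law tends weakly to the Cauchy law as
$p\uparrow1$. So \eqref{eq:hit} remains true for standard $p$-stable
$\theta_j$ with some $p<1$, which we now fix.

Let $\tau$ be the first $j\leq m$ with $|V_j|<\e$, and let $\tau=m$ if
there is no such $j$. Then
\[1-V_\tau=\sum_{j=1}^m\theta_j\psi_j,\qquad
\psi_j=aV_{j-1}\mathbf 1_{\{\tau\geq j\}},\]
and this sum lies in $(1-\e,1+\e)$ with probability greater than
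$1-\e$. Each $\psi_j$ is a Borel function of
$\theta_1,\ldots,\theta_{j-1}$. By the theorems of Lusin and
Weierstrass, it is a limit in probability of polynomials in these
variables. Sufficiently good approximations $\phi_j$ satisfy
\eqref{eq:target}.

\emph{Step 2.} We prove the theorem for $X=1$. Let $I=(1-\e,1+\e)$. As
$\delta\downarrow0$, the right-hand side of \eqref{eq:sim} tends to
$\P(T\in I)>1-\e$. Applying Proposition \ref{prop:sim} with $q=2$ and
$q=3$, we obtain $F'$ and $F''$ as in \eqref{eq:allorders} with
\[\P(|F'F''-1|<3\e)>1-2\e.\]
By \eqref{eq:allorders} and Lemma \ref{lem:clt}, for every sufficiently
large even $d$ some polynomial in $\cH_d$ satisfies the same inequality
as $F'F''$. Since $\e$ was arbitrary, there are polynomials
$U_d\in\cH_d$ with $U_d\to1$ in probability as $d\to\infty$, $d$ even.

\emph{Step 3.} Let $P$ be an even or odd polynomial in
$\g_1,\ldots,\g_n$. Write $P=\sum_l P_l$ with $P_l\in\cH_l$, where $l$
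runs over finitely many integers of the parity of $P$. For large $d$ of
this parity,
\[\sum_l P_l(\g_1,\ldots,\g_n)\,U_{d-l}(\g_{n+1},\g_{n+2},\ldots)\]
is a polynomial in $\cH_d$, and it converges to $P$ in probability.
Every $X$ is a limit in probability of polynomials. If $X$ is even or
odd, these may be replaced by their even or odd parts, because $-\g$
has the same law as $\g$. Since convergence in probability is
metrizable, the first two assertions follow. Conversely, any sequence
in $\bigcup_d\cH_d$ has a subsequence of constant parity, and parity is
preserved by limits in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We take $p=\frac12$, and $C_1,C_2,\ldots$ will be absolute constants.
For $m\geq1$ put
\[R=4^m,\quad \delta=\frac1{2R},\quad A=32R^2,\quad
\eta=\frac{1}{8mR^2A^m},\quad n=\lceil 2R^4\log(1/\eta)\rceil,\]
and consider the polynomial
\[\chi(s)=\sum_{n/2\leq i\leq n}\binom ni\Big(\frac12-\frac s{2R}\Big)^i
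\Big(\frac12+\frac s{2R}\Big)^{n-i}.\]
On $[-R,R]$ this is a binomial tail probability. Hence $0\leq\chi\leq1$
on $[-R,R]$ and $\chi\geq\frac12$ on $[-R,0]$. By Hoeffding's
inequality, $\chi\leq e^{-n/(2R^4)}\leq\eta$ on $[1/R,R]$. Let
\[\phi_j=A^j\prod_{i<j}\chi(\theta_i),\qquad 1\leq j\leq m.\]
These polynomials have degree at most $K=mn$, and
$\log(2K/\delta)\leq C_1m$.

Consider the event that $1/R\leq|\theta_j|\leq R$ for all $j$ and that
at least one $\theta_j$ is positive. By \eqref{eq:tail} and the
boundedness of the density, it has probability at least
$1-C_2m2^{-m}$. On this event let $J$ be the first index with
$\theta_J>0$. Then all $\phi_j$ are nonnegative and $\phi_J>0$. Moreover,
$\phi_j\leq(2/A)^{J-j}\phi_J$ for $j<J$, and $\phi_j\leq\eta A^m\phi_J$
for $j>J$. It follows that
\[\sum_{j\neq J}\phi_j\leq\Big(\frac4A+m\eta A^m\Big)\phi_J=\frac{\phi_J}{4R^2},\]
and therefore
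\[T-\delta\Phi\geq\Big(\frac1R-\delta\Big)\phi_J-(R+\delta)\frac{\phi_J}{4R^2}>0.\]

Proposition \ref{prop:sim} with $I=(0,\infty)$ and $q=2,3$ now gives
$F'$ and $F''$ as in \eqref{eq:allorders}. Each of them is positive
with probability at least $1-C_3m2^{-m}$, and
$\log D',\log D''\leq C_4^m$, where $C_4>1$. We apply Lemma
\ref{lem:clt} to $-F'F''$. As $[0,\infty)$ is closed, for every even
$d>2\exp(2C_4^m)$ we get a polynomial $F\in\cH_d$ with
\[\P(F\geq0)\leq 3C_3\,m2^{-m}.\]
For large $d$, the largest admissible $m$ equals
$\log\log d/\log C_4+O(1)$, and the required estimate follows. The
remaining values of $d$ are covered by increasing $C$.
\end{proof}

\section{Construction of the chaos}\label{sec:construction}

The basic device for Proposition \ref{prop:sim} is the following. In a
product $\Pi=y_1\cdots y_n$ of independent Gaussian variables, replace
one factor $y_i$ by a multiple of $\He_{2k+1}(y_i)$ and average over
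$i$. This raises the order by $2k$. On the other hand, since
$\He_{2k+1}(y)$ is divisible by $y$, it merely multiplies $\Pi$ by an
average of $n$ independent random variables. The first lemma shows that
this average is concentrated even for $n=2k$, and even after a change of
measure by $|\Pi|^p$. The point is that the exponent $(1+p)/2$ is less
than one. In this section $C_p$ denotes a constant which depends only
on $p$ and may change from line to line.

\begin{lemma}\label{lem:laguerre}
Let $p\in(0,1)$ and let $\nu$ be the probability measure on $\R$ with
density proportional to $|y|^pe^{-y^2/2}$. For every integer $k\geq1$
there is a polynomial $u$ such that $y(1+u(y))$ is a constant multiple
of $\He_{2k+1}(y)$ and
\[\int u\,d\nu=0,\qquad \sigma^2:=\int u^2\,d\nu\leq C_p\,k^{\frac{1+p}{2}}.\]
\end{lemma}
\begin{proof}
For $s>0$ let $a_j(s)=\Gamma(j+s)/(j!\,\Gamma(s))$ be the Taylor
coefficients of $(1-z)^{-s}$. They are comparable to $(j+1)^{s-1}$, with
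constants depending only on $s$. We use three classical facts on the
Laguerre polynomials (see \cite[Chapter V]{Sz}). First,
$\He_{2k+1}(y)$ is a non-zero multiple of $yL_k^{(1/2)}(y^2/2)$.
Secondly, the $L_j^{(b-1)}$ are orthogonal for the gamma law with
density $t^{b-1}e^{-t}/\Gamma(b)$, and their squared norms are $a_j(b)$.
Thirdly,
\[\sum_{j\geq0}L_j^{(\alpha)}(t)z^j=(1-z)^{-\alpha-1}e^{-tz/(1-z)}.\]

Under $\nu$ the variable $t=y^2/2$ has the gamma law with
$b=(1+p)/2$. Since $\frac32-b=1-\frac p2$, the generating function gives
\[L_k^{(1/2)}=\sum_{j=0}^k a_{k-j}(1-\tfrac p2)\,L_j^{(b-1)}.\]
Hence $L_k^{(1/2)}(t)$ has mean $a_k(1-\frac p2)\geq C_p^{-1}k^{-p/2}$,
and its second moment is
\[\sum_{j=0}^k a_{k-j}(1-\tfrac p2)^2a_j(b)
\leq C_p\sum_{j=0}^k(k-j+1)^{-p}(j+1)^{b-1}\leq C_p\,k^{b-p}.\]
For the last inequality one splits the sum at $j=k/2$ and uses $p<1$
and $b>0$. We may therefore take
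$u(y)=L_k^{(1/2)}(y^2/2)/a_k(1-\frac p2)-1$.
\end{proof}

For a finite family $x=(x_i)$ of weighted Gaussian variables, let
$\cP_D$ be the space of sums of weighted chaoses of orders
$0,2,\ldots,2D$. Since $\He_r$ is monic and has the parity of $r$, the
space $\cP_D$ is spanned by the monomials $x^\alpha$ for which
$|\alpha|_w$ is even and at most $2D$. In particular,
\begin{equation}\label{eq:algebra}
\cP_D\cdot\cP_{D'}\subset\cP_{D+D'}.
\end{equation}
The operator
\[M=\frac12\sum_i w_i(x_i\partial_i-\partial_i^2)\]
multiplies a weighted chaos of order $2l$ by $l$.

The chaos components of $Q\in\cP_D$ may be much larger than $Q$ itself.
We will avoid them by estimating $MQ$ pointwise in terms of $Q$. The
restriction to a random circle in the next proof is an idea taken from
Kane \cite{Ka}.

\begin{lemma}\label{lem:number}
There is an absolute constant $C$ such that for all $D\geq1$,
$Q\in\cP_D$ and $\e\in(0,1)$,
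\[\P\big(|MQ|>CD^8\e^{-2}|Q|\big)\leq\e.\]
\end{lemma}
\begin{proof}
Let $d=2D$, $\eta\in(0,1)$ and $\lambda=13d^2\eta^{-2}$. A non-zero
trigonometric polynomial of degree at most $d$ can be written as
$f(t)=ce^{-idt}\prod_j(e^{it}-z_j)$, with at most $2d$ factors. With
$v_j=e^{it}/(e^{it}-z_j)$ we have
\[\frac{f''}{f}=\sum_j(v_j^2-v_j)-\Big(\sum_j v_j-d\Big)^2.\]
So $|f''(t)|\leq\lambda|f(t)|$ whenever $|e^{it}-z_j|\geq\eta$ for all
$j$. A disc of radius $\eta$ meets the unit circle in an arc of length
at most $\pi\eta$. Hence $|f''|>\lambda|f|$ holds on a proportion at
most $d\eta$ of $[0,2\pi]$. The same is trivially true if $f=0$.

Fix a weight $w$, and fix the values of all variables of other weights.
Then $Q$ is a polynomial of degree at most $d$ in the vector $x$ of
variables of weight $w$. Put $N_wQ=\lb x,\nabla Q\rb-\Delta Q$. Let $x'$
be an independent copy of $x$ and let $f(t)=Q(x\cos t+x'\sin t)$. By
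rotation invariance the law of $(f(t),f''(t))$ does not depend on $t$,
and thus
\[\P\big(|f''(0)|>\lambda|Q(x)|\big)\leq d\eta.\]
Now $f''(0)=-N_wQ(x)+\zeta$, where
$\zeta=\lb\nabla^2Q(x)x',x'\rb-\Delta Q(x)$. Given $x$, the variable
$\zeta$ is a second order chaos in $x'$. By the first estimate in
\eqref{eq:known}, each of the events $\{\zeta\geq0\}$ and
$\{\zeta\leq0\}$ has conditional probability at least $\frac3{100}$. So
$|f''(0)|\geq|N_wQ(x)|$ with at least this conditional probability, and
we conclude that
\[\P\big(|N_wQ|>\lambda|Q|\big)\leq 34d\eta.\]
This also holds after integration over the other variables. Variables
of weight greater than $d$ do not occur in $Q$, so that
$MQ=\frac12\sum_{w\leq d}wN_wQ$. It follows that
$\P(|MQ|>d^2\lambda|Q|)\leq34d^2\eta$. Take $\eta=\e/(34d^2)$.
\end{proof}

Next we show that an arbitrary element of $\cP_{D-1}$ becomes almost
homogeneous when it is multiplied by a long product of new variables.

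\begin{lemma}\label{lem:homog}
For every $p\in(0,1)$ there is a constant $\beta\geq1$ with the
following property. Let $\e\in(0,\frac12]$, and let $D\geq1$ and
$k\geq(D/\e)^\beta$ be integers. Let $x$ be a finite, possibly empty,
family of weighted Gaussian variables. Let $y=(y_1,\ldots,y_{2k})$ be a
standard Gaussian vector independent of $x$ and put
$\Pi=y_1\cdots y_{2k}$. Then there is a linear map
$Q\mapsto\widetilde Q$ from $\cP_{D-1}$ to the polynomials in $(x,y)$
such that for every $Q\in\cP_{D-1}$:
\begin{enumerate}
\item[(a)] If the weights of $x$ are multiplied by $k$ and the $y_i$
have weight one, then $\widetilde Q$ is a weighted chaos of order $2kD$.
\item[(b)] For all $x$ outside a set of probability at most $\e$,
\[\E_y\big|\widetilde Q(x,y)-\Pi\,Q(x)\big|^p\leq\e\,|Q(x)|^p\,\E|\Pi|^p.\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n=2k$, so that $n\geq D$, and let $u$, $\nu$ and $\sigma$ be as in
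Lemma \ref{lem:laguerre}. For $0\leq l,r\leq n$ put
\[Y_l=\Pi\,\binom nl^{-1}e_l\big(1+u(y_1),\ldots,1+u(y_n)\big),\qquad
Z_r=\binom nr^{-1}e_r\big(u(y_1),\ldots,u(y_n)\big).\]
Each term of $Y_l$ is a multiple of a product of $l$ factors
$\He_{2k+1}(y_i)$ and $n-l$ factors $y_i$, in distinct variables. So
$Y_l$ is a chaos of order $2k(l+1)$. Write $Q=\sum_{l=0}^{D-1}Q^{(l)}$,
where $Q^{(l)}$ has order $2l$ for the original weights, and define
\[\widetilde Q=\sum_{l=0}^{D-1}Q^{(l)}\,Y_{D-1-l}.\]
For the new weights each term has order $2kl+2k(D-l)$. This proves (a).

Expanding the products in $Y_l$ and using
$\binom{n-r}{l-r}\big/\binom nl=\binom lr\big/\binom nr$, we get
$Y_l=\Pi\sum_{r=0}^l\binom lr Z_r$. Therefore
\begin{equation}\label{eq:expansion}
\widetilde Q=\Pi\sum_{r=0}^{D-1}Z_rB_r,\qquad\text{where}\quad
B_r=\sum_{l=0}^{D-1}\binom{D-1-l}{r}Q^{(l)}\in\cP_{D-1}.
\end{equation}
Here $Z_0=1$, $B_0=Q$ and
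\[(r+1)B_{r+1}=(D-1-r)B_r-MB_r.\]
Apply Lemma \ref{lem:number}, with $\e/D$ in place of $\e$, to each of
$B_0,\ldots,B_{D-1}$. By induction on $r$, for all $x$ outside a set of
probability at most $\e$ we have
\begin{equation}\label{eq:Br}
|B_r(x)|\leq\frac{A^r}{r!}|Q(x)|,\qquad 0\leq r\leq D-1,
\end{equation}
where $A=(C+1)D^{10}\e^{-2}$.

Since $\int u\,d\nu=0$, the $Z_r$ are orthogonal in
$L^2(\nu^{\otimes n})$, and for $r\geq1$
\[\int Z_r^2\,d\nu^{\otimes n}=\binom nr^{-1}\sigma^{2r}
\leq\Big(\frac{r\sigma^2}{n}\Big)^r\leq (r!)^2\Big(\frac{\sigma^2}{n}\Big)^r.\]
By Lemma \ref{lem:laguerre},
\[\rho:=\frac{A^2\sigma^2}{n}\leq C_p\,D^{20}\e^{-4}k^{-\frac{1-p}{2}}.\]
As $D/\e\geq2$, we can choose $\beta$, depending only on $p$, such that
$\rho\leq\frac12\e^{2/p}$. For $x$ satisfying \eqref{eq:Br} it follows
from \eqref{eq:expansion} and Jensen's inequality that
\[\begin{aligned}
\frac{\E_y|\widetilde Q-\Pi Q|^p}{\E|\Pi|^p}
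&=\int\Big|\sum_{r=1}^{D-1}Z_rB_r(x)\Big|^p d\nu^{\otimes n}
\leq\Big(\sum_{r=1}^{D-1}B_r(x)^2\int Z_r^2\,d\nu^{\otimes n}\Big)^{\frac p2}\\
&\leq|Q(x)|^p\Big(\sum_{r\geq1}\rho^r\Big)^{\frac p2}
\leq|Q(x)|^p(2\rho)^{\frac p2}\leq\e|Q(x)|^p.
\end{aligned}\]
This is (b).
\end{proof}

The law of $\Pi$ degenerates as $k$ grows. To replace it by a fixed law
we add independent copies with $p$-stable coefficients, as in the
classical embedding of $L^p$ by means of stable random variables
\cite{BDK}. The coefficients will be frozen at the end.

\begin{proof}[Proof of Proposition \ref{prop:sim}]
\emph{Step 1: the orders.} Let $\e=\delta^2/(2\kappa_p)$ and let $\beta$
be as in Lemma \ref{lem:homog}. Let $D_0$ be the smallest power of $q$
with $D_0>K$. For $1\leq j\leq m$ let $k_j$ be the smallest power of $q$
with $k_j\geq(D_{j-1}/\e)^\beta$, and put $D_j=k_jD_{j-1}$. Then
$D_0\leq3K$ and
\[D_j/\e\leq3(D_{j-1}/\e)^{\beta+1}\leq(D_{j-1}/\e)^{\beta+3}.\]
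So $D=D_m$ is a power of $q$ and
$\log D\leq(\beta+3)^m\log(6\kappa_pK/\delta^2)$, which implies
\eqref{eq:order}.

\emph{Step 2: the rounds of the game.} For $1\leq j\leq m$ and
$1\leq i\leq n_j$, let $y^{j,i}$ be a standard Gaussian vector in
$\R^{2k_j}$ and let $\theta_{j,i}$ be standard $p$-stable, all of these
being independent. We refer to $j$ as the level of these variables. Let
$\Pi_{j,i}$ be the product of the coordinates of $y^{j,i}$, and put
\[S_j=c_j\sum_{i=1}^{n_j}\theta_{j,i}\Pi_{j,i},\qquad
c_j=\big(n_j\,\E|\Pi_{j,1}|^p\big)^{-\frac1p}.\]
By stability, $S_j$ has the law of $\Lambda_j\theta$, where
$\Lambda_j=c_j(\sum_i|\Pi_{j,i}|^p)^{1/p}$ and $\theta$ is standard
$p$-stable and independent of $\Lambda_j$. By the law of large numbers
$\Lambda_j\to1$ in probability as $n_j\to\infty$. Since $\theta$ has a
density and dilations act continuously on $L^1(\R)$, the law of $S_j$
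tends to that of $\theta$ in total variation. The $S_j$ are independent,
so we can fix $n_1,\ldots,n_m$ such that for all Borel sets
$E\subset\R^m$,
\begin{equation}\label{eq:tv}
\big|\P\big((S_1,\ldots,S_m)\in E\big)
-\P\big((\theta_1,\ldots,\theta_m)\in E\big)\big|\leq m\delta.
\end{equation}

\emph{Step 3: the chaos.} In this step the $\theta_{j,i}$ are regarded
as constants. At \emph{stage} $j$ we give the Gaussian variables of
level $h\leq j$ the weight $D_j/D_h$. Thus in passing from stage $j-1$
to stage $j$ the old weights are multiplied by $k_j$, and the new
variables receive weight one.

Fix $j$, and let $x$ be the family of Gaussian variables of levels less
than $j$, with the weights of stage $j-1$. For $h<j$, the variable $S_h$
is a weighted chaos in $x$ of the even order
\[2k_hD_{j-1}/D_h=2D_{j-1}/D_{h-1}\leq2D_{j-1}/D_0.\]
Since $K<D_0$, it follows from \eqref{eq:algebra} that
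\[Q_j:=\phi_j(S_1,\ldots,S_{j-1})\in\cP_{D_{j-1}-1}.\]
We apply Lemma \ref{lem:homog} with $\e$, $D_{j-1}$ and $k_j$, and define
\[G_j=c_j\sum_{i=1}^{n_j}\theta_{j,i}\,\widetilde Q_j(x,y^{j,i}).\]
By (a), $G_j$ is a weighted chaos of order $2D_j$ at stage $j$, and
hence of order $2D_m$ at stage $m$. Therefore, for every choice of the
numbers $\theta_{j,i}$,
\[F=G_1+\cdots+G_m\]
is a weighted chaos of order $2D$. As the map $Q\mapsto\widetilde Q$ is
linear, $F$ is a polynomial jointly in the Gaussian variables and the
$\theta_{j,i}$.

\emph{Step 4: the error.} Now let the $\theta_{j,i}$ be random again.
With $j$ and $x$ as in Step 3 we have
\[G_j-S_jQ_j=c_j\sum_{i=1}^{n_j}\theta_{j,i}W_i,\qquad
W_i=\widetilde Q_j(x,y^{j,i})-\Pi_{j,i}Q_j(x).\]
Condition on all Gaussian and stable variables of levels less than $j$.
By (b), outside an event of probability at most $\e\leq\delta/2$, the
conditional expectations satisfy
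\[c_j^p\sum_{i=1}^{n_j}\E|W_i|^p\leq\e|Q_j|^p.\]
Suppose that this holds. If $Q_j=0$, then all $W_i$ vanish almost
surely. Otherwise we use that the $W_i$ are independent of the stable
variables of level $j$. By stability and \eqref{eq:tail}, the
conditional probability that $|G_j-S_jQ_j|>\delta|Q_j|$ is at most
\[\kappa_p\,\delta^{-p}|Q_j|^{-p}\,c_j^p\sum_{i=1}^{n_j}\E|W_i|^p
\leq\kappa_p\delta^{-p}\e\leq\frac\delta2.\]
Summing over $j$, we find that with probability at least $1-m\delta$,
\[\Big|F-\sum_{j=1}^mS_j\,\phi_j(S_1,\ldots,S_{j-1})\Big|
\leq\delta\sum_{j=1}^m|\phi_j(S_1,\ldots,S_{j-1})|.\]
Together with \eqref{eq:tv} this gives \eqref{eq:sim}, where for the
moment $\P(F\in I)$ refers to both the Gaussian and the stable
variables. By Fubini's theorem there are fixed values of the
$\theta_{j,i}$ for which \eqref{eq:sim} holds. By Step 3, the
corresponding $F$ is a weighted chaos of order $2D$.
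\end{proof}

\section{Applications}

By Lemma \ref{lem:clt} the results carry over from Gaussian variables
to any centered law with finite non-zero variance.

\begin{corollary}\label{cor:iid}
Let $(\xi_i)_{i\geq1}$ be i.i.d.\ with mean zero and variance one.
\begin{enumerate}
\item For every probability measure $\mu$ on $\R$ there are multilinear
forms $F_d$ of degree $d=2,4,6,\ldots$ in $(\xi_i)_{i\geq1}$ whose laws
converge weakly to $\mu$.
\item For every even $d\geq2$ there is a multilinear form $F$ of degree
$d$ in $(\xi_i)_{i\geq1}$ with $\P(F\geq0)\leq C(\log d)^{-c}$. The
constants $c,C>0$ are absolute.
\end{enumerate}
\end{corollary}

For a Rademacher sequence $(r_i)$, unbalanced forms are provided by the
classical Hamming codes. Let $d=2^{m-1}$ and index the variables by the
non-zero vectors of $\mathbb F_2^m$. Then
\[F=\sum_{a\in\mathbb F_2^m\setminus\{0\}}\ \prod_{i:\,\lb a,i\rb=1}r_i\]
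has degree $d$, and $F=-1$ outside an event of probability $1/(2d)$.
For $d=2$ this is the form $r_1r_2+r_1r_3+r_2r_3$. For these variables
and degrees the bound is better than the one in (2). However, the
example depends on the identity $r_i^2=1$, which has no Gaussian
counterpart.

\begin{proof}
Since $|\g_1|$ has a continuous law, some Borel function of $|\g_1|$ has
law $\mu$. This random variable is even, so Theorem \ref{thm:dense}
applies to it. A polynomial in $\cH_d$ is a weighted chaos of order $d$
with all weights equal to one. Hence (1) follows from Lemma
\ref{lem:clt}. In the same way (2) follows from Theorem \ref{thm:rate},
with the constant $C$ doubled.
\end{proof}

Next we consider eigenfunctions of the Laplacian. For a closed
connected Riemannian manifold $\mathcal M$, let
\[b(\mathcal M)=\inf_f\frac{\operatorname{vol}\{f>0\}}{\operatorname{vol}(\mathcal M)},\]
where $f$ runs over the non-constant real eigenfunctions. The
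quasi-symmetry theorem of Donnelly and Fefferman \cite{DF} states that
$b(\mathcal M)>0$ if $\mathcal M$ is real analytic. For the flat tori
$\T^n=(\R/2\pi\mathbb Z)^n$, Mart\'inez and Torres de Lizaur \cite{MT}
showed that $b(\T^2)=\frac12$, whereas $b(\T^n)<\frac12$ for $n\geq3$.
The following result shows that the theorem of Donnelly and Fefferman
has no dimension-free version, even for flat tori and round spheres.

\begin{corollary}\label{cor:sphere}
Let $\mu$ be a probability measure on $\R$ and let $\e>0$. For every
sufficiently large even $d$ there is an $n_0$ with the following
property. For all $n\geq n_0$ there are a spherical harmonic of degree
$d$ on $S^{n-1}$ and a solution of $-\Delta f=df$ on $\T^n$ whose laws
under the normalized volume are within L\'evy distance $\e$ of $\mu$. In
particular,
\[\lim_{n\to\infty}b(S^n)=\lim_{n\to\infty}b(\T^n)=0.\]
\end{corollary}

For instance, there are non-constant spherical harmonics which lie
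between $0.99$ and $1.01$ on $99$ percent of a sphere of large
dimension. On the torus the functions $f(kt)$, $k=1,2,\ldots$, all have
the same law. So there the same behavior occurs for arbitrarily large
eigenvalues, in a dimension which depends only on $\mu$ and $\e$.

\begin{proof}
By Corollary \ref{cor:iid}, for large even $d$ there is a multilinear
form $P$ of degree $d$ such that the law of $P(\g_1,\ldots,\g_r)$ is
within $\e/2$ of $\mu$. The polynomial $P$ is homogeneous and harmonic.
For $n\geq r$ the function $v\mapsto P(\sqrt n\,v_1,\ldots,\sqrt n\,v_r)$
is therefore a spherical harmonic of degree $d$ on $S^{n-1}$. If $v$ is
uniformly distributed, then $\sqrt n\,(v_1,\ldots,v_r)$ tends in law to
$(\g_1,\ldots,\g_r)$ as $n\to\infty$. This proves the assertion for
spheres.

For the torus apply Corollary \ref{cor:iid} to $\xi_i=\sqrt2\cos t_i$,
where the $t_i$ are independent and uniform on $\T$. Every multilinear
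form $f$ of degree $d$ in these variables satisfies $-\Delta f=df$. The
last assertion follows by taking for $\mu$ the point mass at $-1$.
\end{proof}

\begin{remark}
Unless $X=0$, the sequence $(F_d)$ in Theorem \ref{thm:dense} cannot be
bounded in $L^r$ for any $r\in(1,\infty)$. Indeed, if it were, then
$X\in L^r$, and by uniform integrability
$\E XP=\lim_d\E F_dP=0$ for every polynomial $P$. Since the polynomials
are dense in the dual of $L^r$, this forces $X=0$. Also, the constant
$1$ is clearly not a limit of centered random variables in $L^1$. We do
not know whether it lies in the closure of $\bigcup_{d\geq1}\cH_d$ in
$L^r$ for some $r\in(0,1)$. Our construction gives no useful bound on
the size of $F_d$ on the exceptional event.

We do not claim that the rate in Theorem \ref{thm:rate} is optimal. The
logarithm appears because each round of the game roughly halves the
probability of a loss, while in Lemma \ref{lem:homog} it raises the
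order to a fixed power.
\end{remark}

\end{document}
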